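# A Short Proof of Exact Inference for Weighted Lower Linear Envelope Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**—A weighted lower linear envelope potential is the minimum of several affine functions of a weighted count of binary labels. Gould proved that a submodular energy can be minimized in polynomial time after any number of these potentials are added to it. In this paper we give a shorter proof. We first arrange the linear functions along a directed path, one per edge, with the intercepts as capacities. We then observe that any cut pays for a whole linear function by the time it first crosses the path. The argument uses no breakpoints, no removal of redundant functions, and no constraints on the auxiliary variables. We also prove the accompanying guarantees for max-margin learning without duality.

**Index Terms**—higher-order MRFs, lower linear envelope potentials, graph cuts, max-margin learning

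## 1 Introduction

Higher-order Markov random fields (MRFs) can express a preference for many variables, such as the pixels of an image region, to share a label. Lower linear envelope potentials [10] do so with a concave piecewise linear cost on the weighted number of variables labeled one. The main theorem of Gould [5, Theorem 3.8] states that binary submodular energies augmented with these potentials can be minimized exactly in polynomial time. The learning algorithm of that paper rests on this result.

The proof in [5] introduces binary auxiliary variables whose ordered assignments name the linear functions. Most of the effort goes into showing that unordered assignments do no harm. This involves discarding redundant functions, locating the intersections of those that remain, and deducing that an optimal assignment can be taken to be ordered. The energy is then rewritten to expose a graph.

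Our key observation is that the auxiliary variables need not be ordered. We write a sum in which the terms up to the first auxiliary variable equal to one add up to a linear function of the envelope, and all later terms are non-negative. The terms of this sum are already the edges of the graph. The complete proof is in Section 3.2.

## 2 Related Work

One standard route to the theorem shows that a concave function of a non-negative weighted sum is submodular (e.g., Stobbe and Krause [14, Appendix A]) and then calls a general submodular minimization algorithm [13]. This is short, but it produces no graph and relies on the general algorithm even when the rest of the energy is linear. We need that algorithm only when the base energy is itself a general submodular function.

A second route decomposes the concave function into an affine part and a sum of two-piece functions, each with its own small graph. See Kohli et al. [11], Stobbe and Krause [14] for the decomposition, Jegelka et al. [9], and, for hypergraph cuts, Veldt et al. [16] and Zhu and Segarra [17]. The construction of [5] is of this kind. When the input is a list of lines, this route must find the breakpoints of their envelope and verify the decomposition.

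Closest to our work is the earlier construction of Gould [4] for uniform weights. It encodes the selector variable of Kohli and Kumar [10] by a chain of binary variables, which a sufficiently large penalty keeps in order. Encoding a label by the place where a path is cut is familiar from Ishikawa [8], who enforces order with infinite reverse edges. We borrow the chain and the telescoping of slopes from these works. Nested truncations also appear in hierarchical MRFs [12] and in laminar matroid rank functions (see [1]). Our contribution is a choice of capacities, and an argument, that remove the need to enforce or deduce any order.

The iteration bound in Section 4 is that of Tsochantaridis et al. [15], extended to constrained parameters through the Lagrangian dual in the appendix of [5]. Our primal proof adapts a progress argument known from margin coresets [7] and proximal bundle methods (e.g., [2]).

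## 3 Lower Linear Envelope MRFs

We begin by fixing notation and recalling the standard tools. We then prove the theorem and compare the construction with its predecessors.

### 3.1 Higher-order MRFs

We consider energy functions of $\boldsymbol y\in\{0,1\}^n$ of the form

$$E(\boldsymbol y)=E^0(\boldsymbol y)+\sum_{c\in\mathcal C}\psi_c(\boldsymbol y). \tag{1}$$

The base energy $E^0$ is *submodular*, meaning that $E^0(\boldsymbol x\wedge\boldsymbol y)+E^0(\boldsymbol x\vee\boldsymbol y)\le E^0(\boldsymbol x)+E^0(\boldsymbol y)$ for all $\boldsymbol x,\boldsymbol y$. Each clique $c\subseteq\{1,\dots,n\}$ carries a *weighted lower linear envelope potential*

$$\psi_c(\boldsymbol y)=\min_{k=1,\dots,K}\{a_kW_c(\boldsymbol y)+b_k\},\qquad W_c(\boldsymbol y)=\sum_{i\in c}w_i^cy_i, \tag{2}$$

with $w_i^c\ge0$ and arbitrary real $a_k,b_k$. Cliques may overlap, and $K$, $a_k$ and $b_k$ may depend on $c$. We write $L$ for the total number of linear functions over all cliques, and $\bar u=1-u$. Running times count arithmetic operations, comparisons and evaluations of $E^0$.

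We use the usual correspondence between quadratic functions and cuts [6]. Say that a function is in *cut form* if it is an affine function plus terms $\lambda u\bar v$, where $\lambda\ge0$ and each of $u,v$ is a binary variable or a constant 0 or 1. Take a node for each variable, a source with value 1 and a sink with value 0. Then $\lambda u\bar v$ is what a cut pays for an edge $u\to v$ of capacity $\lambda$. Linear terms are edges too, since $\lambda u=\lambda u\bar 0$ and $-\lambda u=\lambda\cdot1\cdot\bar u-\lambda$. Thus a function in cut form is minimized by one minimum cut.

Functions in cut form are submodular, because $u\bar v$ is. Conversely, a pairwise submodular energy can be put in cut form: its quadratic coefficients are non-positive, and $-uv=u\bar v-u$.

We cite two algorithms.

- **(A)** A minimum cut in a directed graph with $N$ nodes and non-negative capacities can be found in $O(N^3)$ time [3].
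- **(B)** A submodular function of $N$ binary variables can be minimized with $O(N^5)$ evaluations and $O(N^6)$ further operations [13].

These solve the problem with *no* envelope potentials, for pairwise and general $E^0$ respectively. Since $\mathcal C$ may be empty, any proof of the theorem needs algorithms for these two tasks.

### 3.2 Exact Inference

Fix a clique $c$. Sort its linear functions so that $a_1\le\dots\le a_K$. Add a common constant to the $b_k$ to make them non-negative, which leaves the minimizers of $E$ unchanged. Introduce unconstrained binary variables $\boldsymbol z=(z_1,\dots,z_{K-1})$, set $z_0=0$, $z_K=1$ and $a_0=0$, and define

$$Q_c(\boldsymbol y,\boldsymbol z)=\sum_{k=1}^{K}\bar z_{k-1}\Big((a_k-a_{k-1})\,W_c(\boldsymbol y)+b_kz_k\Big). \tag{3}$$

This function is in cut form. Its terms are multiples of $y_i\bar z_{k-1}$ and $z_k\bar z_{k-1}$, and only the linear terms $a_1w_i^cy_i$ can have negative coefficients. Figure 1 shows the graph.

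```
source = z3 ---b3---> z2 ---b2---> z1 ---b1---> z0 = sink
                      ^            ^            ^
                  (a3-a2)wi    (a2-a1)wi      a1 wi
                      |            |            |
                      +----------- yi ----------+
```

*Fig. 1: The graph for $K=3$ and $a_1\ge0$, with one variable $y_i$ shown. Cutting the path only at the edge $b_m$ costs $a_mW_c(\boldsymbol y)+b_m$ in total.*

**Proposition 3.1.** For every $\boldsymbol y$ we have $\min_{\boldsymbol z}Q_c(\boldsymbol y,\boldsymbol z)=\psi_c(\boldsymbol y)$.

*Proof:* Given $\boldsymbol z$, let $m\in\{1,\dots,K\}$ be the first index with $z_m=1$. The first $m$ summands of Equation 3 add up to $a_mW_c(\boldsymbol y)+b_m$. The remaining summands are non-negative, and they vanish if $z_m=\dots=z_K=1$. Every $m$ arises from an assignment of this last kind. □

**Theorem 3.2** (Gould [5, Theorem 3.8])**.** For any submodular $E^0$ and any weighted lower linear envelope potentials, the energy in Equation 1 can be minimized in time polynomial in $n$ and $L$. If $E^0$ is pairwise, one minimum cut in a graph with at most $n+L+2$ nodes suffices.

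*Proof:* Give each clique its own auxiliary variables $\boldsymbol z_c$. By Proposition 3.1, the $\boldsymbol y$-part of any minimizer of

$$E^0(\boldsymbol y)+\sum_{c\in\mathcal C}Q_c(\boldsymbol y,\boldsymbol z_c)$$

minimizes $E$. This function has at most $n+L$ variables, and the $Q_c$ have at most $(n+1)L$ terms in all. If $E^0$ is pairwise, the function is in cut form and (A) applies. In general it is a sum of submodular functions and (B) applies. □

### 3.3 Relationship to Earlier Constructions

The proof is now complete, and this subsection only explains which steps it avoids. Write $\ell_k=a_kW_c(\boldsymbol y)+b_k$. Up to the order in which the lines are listed, the construction of [5] relies on the identity

$$\min_k\ell_k=\ell_1+\sum_{k=1}^{K-1}\min\{0,\ell_{k+1}-\ell_k\}. \tag{4}$$

Sorted slopes alone do not imply it. For the lines $1-W$, $\tfrac34$ and $W$ at $W=\tfrac12$, the left side is $\tfrac12$ and the right side is $\tfrac14$. A proof through Equation 4 must therefore remove redundant lines and use the geometry of those that remain. Proposition 3.1 holds for every sorted list, including lists with parallel, repeated or never-active lines.

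To compare with [4], substitute $z_k\bar z_{k-1}=z_k-z_{k-1}+z_{k-1}\bar z_k$ into Equation 3. This gives

$$Q_c=\ell_1+\sum_{k=1}^{K-1}\bar z_k(\ell_{k+1}-\ell_k)+\sum_{k=2}^{K-1}b_kz_{k-1}\bar z_k. \tag{5}$$

So $Q_c$ is the weighted form of the chain in [4], with the intercepts in place of the large penalty. That proof has three stages: a constrained representation, a penalty to enforce the constraints, and a rewriting with non-negative coefficients. Grouping the terms as in Equation 3 replaces all three by one step.

Finally, our proof never uses that the $\ell_k$ are functions of a single weighted sum.

**Observation 3.3.** Theorem 3.2 also holds for potentials $\min_k\{\boldsymbol\alpha_k^T\boldsymbol y+b_k\}$ with $\boldsymbol\alpha_1\le\dots\le\boldsymbol\alpha_K$ coordinatewise.

*Proof:* Set $\boldsymbol\alpha_0=\boldsymbol 0$ and replace $a_kW_c(\boldsymbol y)$ by $\boldsymbol\alpha_k^T\boldsymbol y$ throughout Section 3.2. □

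Some of these potentials have no decomposition into concave functions of non-negative weighted sums (see the Appendix).

## 4 Learning the Lower Linear Envelope

We now recover the other guarantees of [5], namely its Theorem 4.1 and the polynomial iteration bound of its appendix. We first restate the learning problem and then analyze the algorithm in the primal.

### 4.1 Max-margin Learning

In [5] the envelope is parameterized by its values at $0,\frac1K,\dots,1$, with the weights in each clique summing to one. The linear interpolant of these values is linear in the parameters. When the values form a concave sequence, the interpolant is the minimum of the $K$ lines through consecutive sample points. Further parameters scale the unary terms and, with a non-negative factor, the submodular pairwise terms.

Training example $t\in\{1,\dots,T\}$ therefore has an energy $\boldsymbol\theta^T\phi_t(\boldsymbol y)$ of the form in Equation 1, where $\boldsymbol\theta$ ranges over a closed convex set $\Theta$ containing $\boldsymbol 0$. Let $\boldsymbol y^{(t)}$ be its true labeling and let $\Delta\in[0,1]$ be the normalized Hamming loss. For sets $\mathcal A_t$ of labelings and a constant $C>0$, define

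$$
\begin{aligned}
v_t(\boldsymbol y;\boldsymbol\theta)&=\Delta(\boldsymbol y,\boldsymbol y^{(t)})-\boldsymbol\theta^T\big(\phi_t(\boldsymbol y)-\phi_t(\boldsymbol y^{(t)})\big),\\
\xi_t(\boldsymbol\theta)&=\max\big(\{0\}\cup\{v_t(\boldsymbol y;\boldsymbol\theta):\boldsymbol y\in\mathcal A_t\}\big),\\
F(\boldsymbol\theta)&=\tfrac12\|\boldsymbol\theta\|^2+\tfrac CT\textstyle\sum_{t}\xi_t(\boldsymbol\theta).
\end{aligned}
$$

Write $F_{\rm all}$ for $F$ when every $\mathcal A_t$ contains all labelings. The learning problem is to minimize $F_{\rm all}$ over $\Theta$.

The algorithm starts with empty sets $\mathcal A_t$ and a tolerance $\epsilon\ge0$. Each iteration computes the minimizer $\boldsymbol\theta$ of $F$ over $\Theta$. For each $t$ it then finds a labeling that maximizes $v_t(\cdot\,;\boldsymbol\theta)$, and adds it to $\mathcal A_t$ if its value exceeds $\xi_t(\boldsymbol\theta)+\epsilon$. The algorithm stops when nothing is added. Since $\Delta$ is affine in $\boldsymbol y$, each maximization takes one minimum cut by Theorem 3.2.

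### 4.2 Convergence

Let $R>0$ bound all the norms $\|\phi_t(\boldsymbol y)-\phi_t(\boldsymbol y^{(t)})\|$, so that $v_t$ and $\xi_t$ are $R$-Lipschitz in $\boldsymbol\theta$.

**Theorem 4.1.** The algorithm terminates with $F_{\rm all}(\boldsymbol\theta)\le\min_\Theta F_{\rm all}+C\epsilon$. In particular, its output is optimal when $\epsilon=0$. When $\epsilon>0$, at most $\max\{2T/\epsilon,\;8CR^2/\epsilon^2\}$ iterations add a labeling.

*Proof:* A labeling added to $\mathcal A_t$ was not already there, so the algorithm terminates. At that point $F_{\rm all}(\boldsymbol\theta)\le F(\boldsymbol\theta)+C\epsilon$, while $F(\boldsymbol\theta)=\min_\Theta F\le\min_\Theta F_{\rm all}$.

Now let $\epsilon>0$ and suppose an iteration adds $\boldsymbol y$ to $\mathcal A_t$. Mark the quantities of the next iteration with primes, and put $d=\|\boldsymbol\theta'-\boldsymbol\theta\|$. Since $\boldsymbol\theta$ minimizes the 1-strongly convex function $F$ over the convex set $\Theta$, we have $F(\boldsymbol\theta')\ge F(\boldsymbol\theta)+d^2/2$. No slack function decreases, and the Lipschitz bounds give

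$$\xi_t'(\boldsymbol\theta')-\xi_t(\boldsymbol\theta')\ge v_t(\boldsymbol y;\boldsymbol\theta')-\xi_t(\boldsymbol\theta')\ge\epsilon-2Rd.$$

Hence, with $\lambda=\min\{C/T,\ \epsilon/(4R^2)\}$,

$$F'(\boldsymbol\theta')-F(\boldsymbol\theta)\ \ge\ \tfrac12d^2+\lambda(\epsilon-2Rd)\ \ge\ \lambda\epsilon-2\lambda^2R^2\ \ge\ \tfrac12\lambda\epsilon.$$

The minimum of $F$ always lies in $[0,C]$, because $F\ge0$ and $F(\boldsymbol 0)\le C$. So there are at most $2C/(\lambda\epsilon)$ such iterations. □

## 5 Discussion

This paper has derived exact inference for weighted lower linear envelopes from one telescoping sum. Building the graph requires only sorting the slopes and shifting the intercepts. The graph has as many auxiliary nodes as that of [5] for the same list of lines, so the gain is in the proof and we claim no asymptotic improvement in running time.

Observation 3.3 suggests a direction for further work. Each linear function may have its own per-variable coefficients, provided that they increase along the path. Whether this freedom improves segmentation models is an empirical question that we have not examined.

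## Appendix

We show that Observation 3.3 covers a potential that is not a sum of concave functions of non-negative weighted sums. Bilmes and Bai [1] proved a separation of this kind for a laminar matroid on six elements. Here we take

$$f(\boldsymbol y)=\min\{2,\ 1+y_3+y_4,\ y_1+y_2+y_3+y_4\}.$$

Identify labelings with sets, and for a function $h$ write

$$D_{ij}(S)=h(S\cup\{i\})+h(S\cup\{j\})-h(S)-h(S\cup\{i,j\}).$$

For $h=f$ we have $D_{12}(\emptyset)=1$, while

$$D_{12}(\{3,4\})=D_{1j}(\emptyset)=D_{2j}(\{1\})=0\qquad\text{for } j=3,4. \tag{6}$$

Suppose $f$ is a finite sum of functions $g(\boldsymbol w^T\boldsymbol y)$ with $g$ concave and $\boldsymbol w\ge\boldsymbol 0$. This allows arbitrary affine terms. For one such summand, put $p=\sum_{l\in S}w_l$ and compare $g$ with its chord on $[p,\,p+w_i+w_j]$. The comparison shows that $D_{ij}(S)\ge0$. When $w_i,w_j>0$, equality holds exactly when $g$ is affine on that interval.

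Every summand therefore satisfies Equation 6, and some summand has $D_{12}(\emptyset)>0$. For that summand $w_1,w_2>0$. Also $w_j>0$ for some $j\in\{3,4\}$, since otherwise $D_{12}(\{3,4\})=D_{12}(\emptyset)$. By Equation 6, $g$ is affine on $[0,\,w_1+w_j]$ and on $[w_1,\,w_1+w_2+w_j]$. These intervals overlap in more than a point, so $g$ is affine on their union. This gives $D_{12}(\emptyset)=0$, a contradiction. □
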